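# Preservation of Supermodularity in Concave Dynamic Programs with Additive Dynamics: A Trichotomy and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite horizon concave dynamic programs on $\Re^n$ in which actions and shocks are added to the state, data may be Markov-modulated, and arbitrary separable payoffs are admitted alongside given coupling payoffs. Suppose the couplings connect all coordinates. We prove that some cross effect of the value function has the same sign in every instance if and only if, after reflecting coordinates, one of three cases occurs: the problem is two dimensional and supermodular; actions are separable and state payoffs supermodular; or state payoffs are $L^\natural$-concave and all joint actions follow the corresponding direction. We also introduce a relaxation of supermodularity that is preserved in every dimension and bounds cross effects of the wrong sign sharply. For multi-product pricing and inventory control with symmetric linear demand, we determine within this framework which price sensitivity matrices preserve signs. When prices are unconstrained, we give a condition on holding costs under which optimal decisions are monotone for any number of products.

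**Key words:** Preservation of supermodularity, dynamic programming, $L^\natural$-concavity, inventory and pricing

## 1. Introduction

Structural results in stochastic inventory theory usually come from a sign condition on cross differences that survives the dynamic programming recursion. Many such recursions are built from three operations on a concave function $v$ on $\Re^n$:

$$v+g,\qquad T_fv(x)=\max_z\,[f(z)+v(x+z)],\qquad \pi v(x+a)+(1-\pi)\tilde v(x+\tilde a).\tag{1}$$

The first collects a state payoff $g$. The second optimizes an action $z$ with payoff $f$. The third takes an expectation over shocks and over the next state of the environment.

Three arguments are known to carry supermodularity through (1). Topkis (1998) covers separable $f$. The theory of $L^\natural$-concavity (Murota 2003, Zipkin 2008, Pang et al. 2012) also allows an action that moves all coordinates together. Chen, Hu and He (2013) allow every concave supermodular $f$, but only for $n=2$. They show by example that their theorem fails for $n=3$, and they ask which conditions give preservation in higher dimensions and when optimal solutions are monotone.

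We answer these questions for recursions of the form (1) in which arbitrary separable payoffs are allowed and all coordinates are coupled, directly or indirectly. Theorem 1 shows that *the three known cases are the only ones*. Outside them, for every pair of coordinates, the cross effect is positive in some instance and negative in another. No induction hypothesis, however chosen, can then sign even one cross effect.

A quantitative form of the two dimensional theorem does survive. Theorem 2 gives a class of approximately supermodular functions that is preserved by (1) in every dimension. Its bound on cross effects of the wrong sign is attained and does not grow with the horizon.

Our first application is the pricing and inventory model of Chen et al. (2013) with $n\ge3$ connected products and a symmetric price sensitivity matrix $A$. We allow Markov-modulated separable convex costs and periods in which prices are frozen. With finite price bounds no sign is preserved. Without them, signs are preserved exactly when $A=D+uu'$ for a non-negative diagonal $D$. This excludes substitutes, however weakly they interact. Still, without price bounds, the optimal order and price of one product are monotone in the inventory of another whenever their direct interaction and the curvature of the current holding cost exceed an explicit threshold. Our second application treats shared capacity, transshipment and assembly.

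The closest earlier work is Chen et al. (2021) and Long et al. (2024). They characterize the constraint structures under which a single maximization preserves supermodularity for all objectives of a prescribed class. Such a test does not decide a dynamic problem, because the value functions that arise may lie in a smaller class, as they do under $L^\natural$-concavity. Theorem 1 prescribes no class. The $M^\natural$-concave functions used by Chen and Li (2021) are closed under convolution but not under addition (see Murota 2019). Maximal classes closed under convolution are described on integer domains by Lang and Yang (2026), following Baldwin and Klemperer (2019).

For pricing, Zhu and Thonemann (2009) and Ceryan et al. (2013) treat two substitutes. Song and Xue (2007), and the related article listed with it in the references, describe optimal policies for several substitutes. The latter also gives sufficient conditions for monotone base-stock levels. We borrow the view of structural properties as closed convex cones from Smith and McCardle (2002), and the parallel sum of matrices from Anderson and Duffin (1969).

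Section 2 contains the two theorems, Section 3 the applications, and Section 4 concluding remarks. Two longer proofs are in the appendix.

We use the following notation. For a symmetric matrix $H$, let $H[x]=x'Hx$, and let $H_I$ be the principal submatrix on the index set $I$. The vector $(x_I,0)$ agrees with $x$ on $I$ and vanishes elsewhere, and $e_i$ is the $i$th unit vector. "Definite" means positive definite. For definite $H$ and $G$, the *parallel sum* $H:G=(H^{-1}+G^{-1})^{-1}$ satisfies
$$(H:G)[x]=\min_y\{H[y]+G[x-y]\}.$$
The *Schur complement* of $H$ on $I$ is $((H^{-1})_I)^{-1}$. Its quadratic form is obtained by minimizing $H[x]$ over the coordinates outside $I$.

A *state payoff* is a real-valued concave function on $\Re^n$. An *action payoff* is a closed proper concave function $f$, equal to $-\infty$ at infeasible actions, for which
$$f^\#(\lambda)=\max_z\,[f(z)+\lambda'z]$$
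is finite for all $\lambda$. This holds if the feasible set is bounded or $f$ is strongly concave, and it makes the maximum in (1) finite and attained. Supermodular functions may take the value $-\infty$. Given $u>0$, we call $g$ *$L^\natural$-concave along $u$* if $g(x-\xi u)$ is supermodular in $(x,\xi)$.

An *averaged Hessian* of a finite concave or convex function $\varphi$ is a matrix $\nabla^2(\varphi*\psi)(x)$, where $\psi$ is a smooth probability density with compact support. For fixed $\psi$ and $x$ it is continuous under pointwise convergence of $\varphi$, since such convergence is locally uniform. A function has increasing differences in $(x_i,x_j)$ if and only if all its averaged Hessians have a non-negative $(i,j)$ entry.

## 2. Main results

We first state the classification and prove it through two lemmas. Lemma 1 reduces the problem to a cone of matrices, and Lemma 2 gives rules for producing elements of that cone. We then turn to approximate supermodularity.

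A *model* consists of a family $\mathcal G$ of state payoffs and a family $\mathcal F$ of action payoffs, each containing all separable payoffs of its kind. Its set $\mathcal V$ of *value functions* is the smallest set that contains $0$ and is closed under (1), with $g\in\mathcal G$, $f\in\mathcal F$, $\pi\in[0,1]$ and $a,\tilde a\in\Re^n$. These are the value functions of all finite horizon instances with finitely many scenarios, where payoffs may depend on the period and on an exogenous Markov chain.

Coordinates $i\ne j$ are *linked* if some $g\in\mathcal G$, or some $f^\#$ with $f\in\mathcal F$, has an averaged Hessian with nonzero $(i,j)$ entry. The model is *connected* if the graph of links is. Otherwise all payoffs split additively and the components can be studied separately. The pair $\{i,j\}$ has a *fixed sign* if all $v\in\mathcal V$ have increasing differences in $(x_i,x_j)$, or all have decreasing differences. *Reflecting* coordinate $k$ means changing the sign of the $k$th argument in all functions.

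**THEOREM 1.** *For a connected model with $n\ge2$, the following are equivalent.*

*(a) Some pair has a fixed sign.*

*(b) After reflecting some coordinates, every value function is supermodular.*

*(c) After reflecting some coordinates, one of the following holds.*

- *(I) $n=2$, and all payoffs are supermodular.*
- *(II) All action payoffs are separable, and all state payoffs are supermodular.*
- *(III) There is one vector $u>0$ such that all state payoffs are $L^\natural$-concave along $u$, and every action payoff can be written with univariate action payoffs $f_0,\dots,f_n$ as*
$$f(z)=\max_\xi\Big[f_0(\xi)+\sum_{k=1}^nf_k(z_k-\xi u_k)\Big].\tag{2}$$

The new part is the implication from (a) to (c). Let $\mathcal B$ be the closed convex cone generated by the averaged Hessians of all $f^\#$ with $f\in\mathcal F$. It contains the non-negative diagonal matrices.

**LEMMA 1.** *There is a closed convex cone $\mathcal K$ of positive semidefinite matrices with the following properties.*

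*(a) $\mathcal K$ contains the non-negative diagonal matrices and all averaged Hessians of $-v$ for $v\in\mathcal V$.*

*(b) If $H\in\mathcal K$ is definite and $B\in\mathcal B$, then $(H^{-1}+B)^{-1}\in\mathcal K$.*

*(c) If $\{i,j\}$ has a fixed sign, then $H_{ij}$ does not take both signs on $\mathcal K$.*

We identify a matrix indexed by a subset $I$ with its extension by zeros. If $H\in\mathcal K$ is definite, then *its Schur complement on $I$ and $H_I$ both belong to $\mathcal K$*. To see this, let $D$ be the diagonal matrix with ones outside $I$ and zeros on $I$, and let $M\to\infty$. Then $(H^{-1}+MD)^{-1}$ tends to the Schur complement of $H$, and the Schur complement of $H+MD$ tends to $H_I$. Conversely, a member of $\mathcal K$ that is supported and definite on $I$ becomes definite when $D$ is added.

For $i\neq k$ define the set of *slopes*
$$S_{ik}=\text{closure of }\{-H_{ik}/H_{ii}:\ H\in\mathcal K\text{ definite}\}.$$
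It contains $0$, and $S_{ik}$ and $S_{ki}$ contain the same signs. By the preceding paragraph, the same slopes arise from the members of $\mathcal K$ that are supported and definite on $\{i,k\}$.

**LEMMA 2.** *Let $H\in\mathcal K$ and $B\in\mathcal B$ be definite, and let the indices in each statement be distinct.*

*(a) $B_{ik}/B_{kk}\in S_{ik}$.*

*(b) If $s_l\in S_{lk}$ for every $l\notin\{i,k\}$, then $-\big(H_{ik}+\sum_{l\notin\{i,k\}} s_lH_{il}\big)/H_{ii}\in S_{ik}$. In particular, $S_{il}S_{lk}\subset S_{ik}$.*

*(c) Let $s\in S_{ik}$ and $\beta=(B_{il}-sB_{kl})/B_{ll}$. Then $\beta\in S_{il}$, and $s+\beta\tilde s\in S_{ik}$ for every $\tilde s\in S_{lk}$.*

*Proof:* The sets of slopes are closed, so we may assume that the given slopes are attained.

(a) Apply Lemma 1(b) to a large multiple of the identity and pass to the limit. This gives $B^{-1}\in\mathcal K$. Its Schur complement on $\{i,k\}$ is $(B_{\{i,k\}})^{-1}$, which has slope $B_{ik}/B_{kk}$.

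(b) Choose $H^l\in\mathcal K$ supported on $\{l,k\}$ with
$$H^l[x]=\alpha_l(x_l-s_lx_k)^2+\gamma_lx_k^2,\qquad \alpha_l>0.$$
The Schur complement of $H+M\sum_lH^l$ on $\{i,k\}$ lies in $\mathcal K$. Its quadratic form is $M\sum_l\gamma_lx_k^2$ plus a form which, as $M\to\infty$, tends to $H[x]$ evaluated at $x_l=s_lx_k$. Hence its $(i,i)$ entry tends to $H_{ii}$, and its $(i,k)$ entry tends to $H_{ik}+\sum_ls_lH_{il}$. For the last claim, use an $H$ whose only nonzero off-diagonal entries are $H_{il}=H_{li}$.

(c) Let $Y$ be the inverse of a $2\times2$ member of $\mathcal K$ on $\{i,k\}$ with slope $s$, so that $Y_{ik}=sY_{kk}$. Consider the block diagonal matrix with $Y^{-1}/M$ on $\{i,k\}$, with $M$ at $(l,l)$, and with ones elsewhere on the diagonal. It lies in $\mathcal K$. Apply Lemma 1(b) and take the Schur complement on $J=\{i,k,l\}$. This shows that $X^{-1}\in\mathcal K$, where
$$X=\begin{bmatrix}MY&0\\0&1/M\end{bmatrix}+B_J.$$
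The two slopes $a_k,a_l$ in row $i$ of $X^{-1}$ solve
$$\begin{aligned}(MY_{kk}+B_{kk})\,a_k+B_{kl}\,a_l&=MY_{ik}+B_{ik},\\ B_{kl}\,a_k+(B_{ll}+1/M)\,a_l&=B_{il}.\end{aligned}$$
Divide the first equation by $M$ and let $M\to\infty$. The limiting system is nonsingular, so $(a_k,a_l)\to(s,\beta)$. Now $a_l\in S_{il}$, and $a_k+a_l\tilde s\in S_{ik}$ by (b). Both statements pass to the limit. □

*Proof of Theorem 1:* Clearly (b) implies (a).

Assume (c). Supermodularity and $L^\natural$-concavity along $u$ survive the first and third operations in (1), so only $T_f$ needs attention. In case (I), use Corollary 3(a) of Chen et al. (2013): the supremal convolution of concave supermodular functions on convex sublattices of $\Re^2$ is concave and supermodular. We apply it to $v$ and $f(-z)$.

In the other cases, use Theorem 2.7.6 of Topkis (1998): maximizing a supermodular function over some of its variables leaves a supermodular function. In case (II), the function $\sum_kf_k(y_k-x_k)+v(y)$ is supermodular in $(x,y)$. In case (III), $T_f$ is a separable step composed with a step along $u$. Evaluated at $x-\eta u$, these steps give
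$$\max_y\Big[\sum_kf_k(y_k-x_k)+v(y-\eta u)\Big]\quad\text{and}\quad\max_\zeta\,[f_0(\eta-\zeta)+v(x-\zeta u)].$$
If $v$ is $L^\natural$-concave along $u$, each maximand is supermodular in all its variables, so $T_fv$ is $L^\natural$-concave along $u$. This proves (b).

It remains to derive (c) from (a).

*Step 1: all signs can be aligned.* For a linked pair, $S_{ik}\neq\{0\}$ by Lemma 1(a) or Lemma 2(a). Multiplying slopes along a path, by Lemma 2(b), gives $S_{ik}\ne\{0\}$ for every pair.

If $S_{kl}$ contains both signs, the same product rule shows that every pair sharing an index with $\{k,l\}$ has slopes of both signs. Then all pairs do, which contradicts (a) and Lemma 1(c). So each $S_{ik}$ has a single sign $\sigma_{ik}=\sigma_{ki}$, and $\sigma_{ik}=\sigma_{il}\sigma_{lk}$.

Reflect the coordinates $k$ with $\sigma_{1k}=-1$. Then every $S_{ik}$ lies in $[0,\infty)$. Definite matrices are dense in $\mathcal K$ and in $\mathcal B$. Hence the members of $\mathcal K$ have non-positive off-diagonal entries, and by Lemma 2(a) the members of $\mathcal B$ are non-negative. In particular, all state payoffs are supermodular.

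*Step 2: cases (I) and (II).* Suppose $n=2$. Each $f^\#$ is supermodular, and
$$f(z)=\min_\lambda\,[f^\#(\lambda)-\lambda'z].$$
The minimand is submodular in $(\lambda_1,-\lambda_2,z_1,-z_2)$. So $f$ is submodular in $(z_1,-z_2)$, that is, supermodular in $z$. This is (I). If $\mathcal B$ contains only diagonal matrices, then every $f^\#$, and hence every $f$, is separable. This is (II).

From now on, $n\ge3$ and $\mathcal B$ contains a non-diagonal matrix.

*Step 3: the largest slopes determine $\mathcal B$.* Let $\bar s_{ik}=\sup S_{ik}\in(0,\infty]$. Take a definite $B\in\mathcal B$ and distinct $i,k,l$. The number $\beta$ in Lemma 2(c) is a slope, hence non-negative. Therefore
$$sB_{kl}\le B_{il}\qquad\text{for all }s\in S_{ik}.\tag{3}$$
If $\bar s_{ik}$ is finite, take $s=\bar s_{ik}$ and $\tilde s>0$ in Lemma 2(c). Maximality of $s$ forces $\beta\le0$, so
$$B_{il}=\bar s_{ik}B_{kl}.\tag{4}$$

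Apply (3) to a non-diagonal definite $B$. If $B_{kl}>0$, then $B_{il}>0$ for every $i\notin\{k,l\}$. By symmetry and repetition, all off-diagonal entries of this $B$ are positive. Then (3) shows that every $\bar s_{ik}$ is finite. Thus (4) holds for all distinct $i,k,l$ and, by density, for all $B\in\mathcal B$.

Using the positive matrix just found, (4) gives $\bar s_{ik}\bar s_{ki}=1$ and
$$\bar s_{ik}\bar s_{kl}=\frac{B_{il}}{B_{kl}}\cdot\frac{B_{ki}}{B_{li}}=\frac{B_{ik}}{B_{lk}}=\bar s_{il}.$$
Set $u_1=1$ and $u_i=\bar s_{i1}$ for $i>1$. Then $\bar s_{ik}=u_i/u_k$. For any $B\in\mathcal B$, equation (4) now says that $B_{il}/(u_iu_l)$ has the same value $\tau\ge0$ for all $i\ne l$. Lemma 2(a) gives $B_{ik}\le(u_i/u_k)B_{kk}$, that is, $B_{kk}\ge\tau u_k^2$. So every $B\in\mathcal B$ has the form
$$B=D+\tau uu',\qquad D\ge0\text{ diagonal},\quad\tau\ge0.\tag{5}$$

*Step 4: case (III).* Lemma 2(b) with $s_l=u_l/u_k$ gives
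$$-\sum_{l\ne i}H_{il}u_l\le H_{ii}u_i.$$
Thus $Hu\ge0$ on $\mathcal K$. With Step 1, this shows that all mixed derivatives of $g(x-\xi u)$ are non-negative as distributions. Each $g\in\mathcal G$ is therefore $L^\natural$-concave along $u$.

Finally, rescale the coordinates so that $u=(1,\dots,1)$, and take $f\in\mathcal F$. By (5), the distributions $\partial_i\partial_jf^\#$ with $i\neq j$ all equal one non-negative measure $\nu$. For distinct $i,j,k$,
$$\partial_i\nu=\partial_i\partial_j\partial_kf^\#=\partial_j\nu.$$
So $\nu$ depends only on $u'\lambda$, and we can write $\nu=\varphi_0''(u'\lambda)$ with $\varphi_0$ finite and convex. The function $f^\#(\lambda)-\varphi_0(u'\lambda)$ has no mixed derivatives, and it is convex because $D\ge0$ in (5). Hence
$$f^\#(\lambda)=\varphi_0(u'\lambda)+\sum_k\varphi_k(\lambda_k)$$
with finite convex $\varphi_k$. Conjugation turns this sum into the convolution (2), with $f_k^\#=\varphi_k$ (Rockafellar 1970, Theorem 16.4). □

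REMARK 1. The same classification governs monotone decisions. For $f(z)=-M|z|^2/2$ the optimal action is $z(x)=\nabla T_fv(x)/M$, and $T_fv\to v$ as $M\to\infty$. If $z_i$ were increasing in $x_j$ in all such instances, or decreasing in all of them, then $\{i,j\}$ would have a fixed sign. Conversely, in cases (I)–(III), a separable action has an optimal post-action state that is increasing in $x$ in the reflected coordinates (Topkis 1998, Section 2.8).

We now ask how large a cross effect of the wrong sign can be. The idea is to compare an $n$-dimensional function with a two dimensional one, for which Chen et al. (2013) show that the sign is preserved.

DEFINITION 1. Fix $I=\{i,j\}$ and $\kappa\in[0,1)$. Let $\mathcal K_\kappa$ be the set of symmetric matrices $H$ for which there is a positive semidefinite $2\times2$ matrix $N$, with non-positive off-diagonal entry, such that
$$(1-\kappa)N[x_I]\le H[x]\quad\text{and}\quad H[(x_I,0)]\le N[x_I]\qquad\text{for all }x\in\Re^n.\tag{6}$$
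We call $N$ a *witness*. Let $\mathcal C_\kappa$ be the set of finite concave $v$ such that all averaged Hessians of $-v$ lie in $\mathcal K_\kappa$.

The number $\kappa$ limits the interaction between the pair $I$ and the other coordinates. For $n=2$, the class $\mathcal C_0$ consists of the finite concave supermodular functions.

**THEOREM 2.** *(a) $\mathcal C_\kappa$ contains the separable state payoffs and is closed under sums, non-negative multiples, translations and finite pointwise limits. If $v\in\mathcal C_\kappa$, and the action payoff $f$ is separable or belongs to $\mathcal C_\kappa$, then $T_fv\in\mathcal C_\kappa$.*

*(b) If $v\in\mathcal C_\kappa$, then every averaged Hessian $H$ of $-v$ satisfies*
$$H_{ij}\le\frac{\kappa}{2-\kappa}\sqrt{H_{ii}H_{jj}}.\tag{7}$$

*Proof:* (a) The set $\mathcal K_\kappa$ is a convex cone containing the non-negative diagonal matrices. It is closed because (6) bounds the witness in terms of $H$. This proves the first sentence.

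Let $H,G\in\mathcal K_\kappa$ be definite, with witnesses $N,R$, which are then definite too. The matrices $N^{-1}$ and $R^{-1}$ have non-negative off-diagonal entries, so $N:R$ has a non-positive one. The variational formula for the parallel sum gives
$$(H:G)[x]\ge(1-\kappa)(N:R)[x_I].$$
Restricting the minimization to vectors supported on $I$ gives $(H:G)[(x_I,0)]\le(N:R)[x_I]$. Thus $N:R$ is a witness for $H:G$.

Suppose $v,f\in\mathcal C_\kappa$. Take even smooth densities $\psi_m$ with supports shrinking to $0$. Put $v_m=v*\psi_m-|x|^2/m$, and define $f_m$ in the same way. By the implicit function theorem, the Hessian of $-T_{f_m}v_m$ is the parallel sum of Hessians of $-f_m$ and $-v_m$. Hence $T_{f_m}v_m\in\mathcal C_\kappa$. Jensen's inequality gives $T_{f_m}v_m\le T_fv$, and evaluating at an optimal $z$ for $T_fv(x)$ gives $T_{f_m}v_m(x)\to T_fv(x)$.

A separable action payoff $f$ is the decreasing limit of the finite separable action payoffs $f_m(z)=\max_y[f(y)-m|z-y|^2]$. The upper level sets of $f_m(z)+v(x+z)$ are compact and nested, so again $T_{f_m}v\to T_fv$.

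(b) We may assume $H_{ii}H_{jj}>0$ and rescale so that $H_{ii}=H_{jj}=1$. Then
$$2+2H_{ij}\le N[(1,1)]\le N[(1,-1)]\le\frac{2-2H_{ij}}{1-\kappa},$$
which is (7). □

EXAMPLE 1 (sharpness). For $n\ge3$, equality in (7) can be reached from payoffs that have no cross effect between $i=1$ and $j=2$. The forms
$$x_1^2+2\sqrt\kappa\,x_1x_3+x_3^2\qquad\text{and}\qquad x_2^2-2\sqrt\kappa\,x_2x_3+x_3^2$$
lie in $\mathcal K_\kappa$, with witnesses $x_1^2$ and $x_2^2$. Add them and minimize over $x_3$, which is a limit of separable actions. The result has $H_{11}=H_{22}=1-\kappa/2$ and $H_{12}=\kappa/2$.

## 3. Applications

In this section all state payoffs are separable. A connected model with $n\ge3$ can then have a fixed sign only through case (III). In that case (5) holds in the original coordinates, with a vector $u$ that has no zero entry.

We will use one consequence repeatedly. If a non-diagonal rank one matrix $ww'$ has the form (5), then $w_kw_l=\tau u_ku_l$ for all $k\ne l$, with $\tau>0$. Since $n\ge3$, it follows that
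$$w\text{ is a multiple of }u.\tag{8}$$

### 3.1. Pricing and inventory control with many products

A retailer sells $n$ products. Expected demand at prices $p$ is $d=b-Ap$, where $A=[a_{ij}]$ is symmetric and definite. Revenue is $r(d)=d'A^{-1}(b-d)$, whose Hessian is $-Q$ with $Q=[q_{ij}]=2A^{-1}$. Lead times are zero and shortages are backlogged. With $v_{T+1}=0$, the recursion is
$$v_t(x)=\max_{z,d}\,[r(d)-c_t(z)+w_t(x+z-d)],\qquad w_t(y)=\mathbb E[v_{t+1}(y-\varepsilon_t)-h_t(y-\varepsilon_t)].$$

The holding cost $h_t$ is any finite separable convex function. The function $-c_t$ is any separable action payoff, so it may describe capacities or disposal. Shocks take finitely many values. Costs and shocks may depend on a finite exogenous Markov chain, whose state is suppressed in the notation.

In each period and state, prices are either chosen from a set $P$ or frozen at a given vector. Freezing corresponds to time-dependent price bounds that coincide. An instance specifies everything except $A$, $b$ and $P$. Inserting periods in which a single operation takes place shows that the value functions of all instances form the set $\mathcal V$ of a model. Its only nonseparable payoff is the pricing payoff $f$, for which
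$$f^\#(\lambda)=\max_{p\in P}\,(p-\lambda)'(b-Ap).$$

**PROPOSITION 1.** *Suppose $n\ge3$ and $A$ is irreducible.*

*(a) If $P$ is a bounded box with nonempty interior, then no pair has a fixed sign.*

*(b) If $P=\Re^n$, then some pair has a fixed sign if and only if $A=D+uu'$ for a non-negative diagonal matrix $D$ and a vector $u$. In that case the cross effect of every pair $\{i,j\}$ has the sign of $a_{ij}$.*

*Proof:* On the open set of $\lambda$ where the optimal price is interior, $\nabla^2f^\#=A/2$. So the model is connected.

For (b), necessity is (5). Conversely, if $A=D+uu'$, irreducibility implies that $u$ has no zero entry. Case (III) then holds after reflecting the coordinates with $u_k<0$.

For (a), fix $i$. Let $p_i$ be interior and let all other prices be at their lower bounds. This $p$ is optimal whenever $A\lambda=2Ap-b+\theta$, where $\theta_i=0$ and $\theta_k<0$ for $k\neq i$. Since $a_{ii}>0$, these $\lambda$ fill an open set as $p_i$ and $\theta$ vary. On that set,
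$$\nabla^2f^\#=(Ae_i)(Ae_i)'/(2a_{ii}),$$
which is non-diagonal by irreducibility. If some pair had a fixed sign, (8) would make all columns of $A$ proportional. This is impossible for a definite matrix. □

The condition in (b) is the one-factor structure of Spearman (1904). It requires $a_{ij}a_{ik}a_{jk}>0$ for all distinct $i,j,k$, so it never holds when all $a_{ij}\le0$ for $i\ne j$. For $n\ge4$ it also requires $a_{ij}a_{kl}=a_{ik}a_{jl}$ for distinct indices, so it fails for generic complements. For three products with positive $a_{ij}$, it reads $a_{ii}a_{jk}\ge a_{ij}a_{ik}$, which says exactly that $r$ is supermodular.

EXAMPLE 2 (three substitutes). Let $P=\Re^3$, $a_{ii}=1$ and $a_{ij}=-\alpha$ for $i\ne j$, with $0<\alpha<1/2$. With probability $\pi$, the second and last period requires clearing the stocks of products 1 and 3 by pricing, while product 2 can be bought or discarded at no cost. With probability $\pi$, products 1 and 2 exchange these roles. Otherwise the continuation value is zero. Exact clearing is a limit of large quadratic holding costs. The Hessian of $-w_1$ is
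$$G=\frac{2\pi}{1-\alpha^2}\begin{bmatrix}1&0&\alpha\\0&1&\alpha\\\alpha&\alpha&2\end{bmatrix}.$$
In the first period, prices are free and only product 3 can be bought or discarded, again at no cost. The Hessian of $-v_1$ on $\{1,2\}$ is the inverse of $(G^{-1}+A/2)_{\{1,2\}}$. The off-diagonal entry of the latter matrix is $\alpha^2/(4\pi)-\alpha/2$. For $\pi<\alpha/2$ it is positive, so the inventories of two substitutes are strict complements.

Theorem 2 shows what remains true for an arbitrary definite $A$. For $I=\{i,j\}$, let $\kappa_{ij}<1$ be the least $\kappa$ such that $Q[x]\ge(1-\kappa)Q[(x_I,0)]$ for all $x$. Put
$$\eta_{ij}=\frac{\kappa_{ij}}{2-\kappa_{ij}}.$$
For two products $\eta_{ij}=0$. In general $\eta_{ij}$ is of second order in the cross-price effects. Indeed, suppose $A$, rescaled to unit diagonal, has eigenvalues in $[1-\delta,1+\delta]$ with $\delta<1$. Wielandt's inequality (Horn and Johnson 2013) gives $(x'Qy)^2\le\delta^2Q[x]Q[y]$ for vectors with disjoint supports. Hence $\kappa_{ij}\le\delta^2$.

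**PROPOSITION 2.** *Let $P=\Re^n$ and $q_{ij}\le0$.*

*(a) In every instance and period, each averaged Hessian $H$ of $-v_t$ satisfies $H_{ij}\le\eta_{ij}\sqrt{H_{ii}H_{jj}}$.*

*(b) Suppose that, in a given period $t$ and state, prices are not frozen and $\mathbb E\,h_t(y-\varepsilon_t)-\frac12\sum_k\mu_ky_k^2$ is convex, with all $\mu_k>0$. If*
$$\frac{|q_{ij}|}{\sqrt{q_{ii}q_{jj}}}\ \ge\ \eta_{ij}\sqrt{\Big(1+\frac{q_{ii}}{\mu_i}\Big)\Big(1+\frac{q_{jj}}{\mu_j}\Big)},\tag{9}$$
*then $v_t$ has increasing differences in $(x_i,x_j)$, and the optimal order and price of product $i$ are increasing in $x_j$.*

*If $q_{ij}\ge0$, the same statements hold with $-H_{ij}$ in (a) and "decreasing" in (b).*

Condition (9) concerns one pair at a time, so substitutes and complements may be mixed in any pattern. It places no requirement on the curvature of costs in later periods. For identical substitutes with $q_{ii}=q$ and $q_{ij}=\rho q$, where $0<\rho<1$, a Schur complement calculation gives
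$$\eta_{ij}=\frac{(n-2)\rho^2}{1+(n-2)\rho-\rho^2}.$$
With all $\mu_k=\mu$, condition (9) becomes $\mu\ge q(n-2)\rho/(1-\rho^2)$.

### 3.2. Shared capacity, transshipment and assembly

An *activity* with vector $w$ changes the inventories by $\xi w$ and earns $f_0(\xi)$. Here $f_0$ is a univariate action payoff that is finite at more than one point. A *shared capacity* is the action payoff equal to $0$ on $\{z\ge0:\sum_kz_k\le k_0\}$, where $k_0>0$, and to $-\infty$ elsewhere.

**PROPOSITION 3.** *Consider a connected model with $n\ge3$ and separable state payoffs.*

*(a) If it contains a shared capacity, then no pair has a fixed sign.*

*(b) If its nonseparable action payoffs are activities, then some pair has a fixed sign if and only if their vectors are all multiples of one vector with no zero entry.*

*Proof:* (a) Here $f^\#(\lambda)=k_0\max\{0,\lambda_1,\dots,\lambda_n\}$. Near $e_1+e_2$ this equals $k_0\max\{\lambda_1,\lambda_2\}$, so some averaged Hessian is a positive multiple of $(e_1-e_2)(e_1-e_2)'$. The vector $e_1-e_2$ has a zero entry, so (8) cannot hold.

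(b) For an activity, $f^\#(\lambda)=f_0^\#(w'\lambda)$ is not affine, so some averaged Hessian is a positive multiple of $ww'$. Necessity follows from (8). Sufficiency is case (III) after reflection. □

Part (a) concerns the limited-resource structure introduced by Evans (1967). Part (b) covers transshipment, whose vectors are $e_i-e_j$. Signs are preserved for two locations, and for no connected network with more. In an assembly system, the vectors are the negated bills of materials. With three or more connected components, signs are preserved exactly when all products that use several components use all of them in the same proportions. This is the product structure of the M-systems studied, in a different model, by Nadar et al. (2014).

## 4. Conclusion

We have classified the connected concave dynamic programs with additive dynamics in which a cross effect keeps its sign for all separable payoffs and all Markov-modulated data. They are the ones covered by Topkis's theorem, by $L^\natural$-concavity, or by the two dimensional theorem of Chen et al. (2013). When the payoffs lie in $\mathcal C_\kappa$, the loss of sign in higher dimensions has a sharp bound that is independent of the horizon. In the pricing model with unconstrained prices, this bound yields monotone decisions under condition (9).

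The necessity proof uses the freedom to choose separable payoffs and to let them depend on the environment. Narrower families, such as stationary instances with linear ordering costs, may have more structure, and we do not classify them. Integer states, lost sales, and sign conditions in coordinates other than those of the separable payoffs are also outside Theorem 1.

## Appendix

### Proof of Lemma 1

Write $q_H(x)=H[x]/2$. Say that $v$ has *curvature* $H$ at $x_0$ if, for some $\lambda$,
$$v(x_0+y)=v(x_0)+\lambda'y-q_H(y)+o(|y|^2).$$
Let $\mathcal K_0$ be the closure of the set of all curvatures of members of $\mathcal V$. It contains the non-negative diagonal matrices, including $0$. It is convex, because the third operation in (1) can move two points to the same place and average the functions there. Let $\mathcal K$ be the closed cone generated by $\mathcal K_0$. Part (c) follows by taking mixed second differences in the expansion above.

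*Part (a).* If $v\in\mathcal V$ has a Lipschitz gradient, then it has a curvature almost everywhere, and the averaged Hessians of $-v$ are averages of these curvatures. They therefore lie in $\mathcal K_0$. A general $v\in\mathcal V$ is the pointwise limit, as $M\to\infty$, of $T_fv$ with $f(z)=-M|z|^2/2$. These functions belong to $\mathcal V$ and have Lipschitz gradients.

*Part (b), one step.* Fix $f\in\mathcal F$. For definite $H$ define
$$F_H(\lambda)=\max_z\,[f(z)-q_H(z)+\lambda'z].$$
The maximizer is $\nabla F_H(\lambda)$, which is Lipschitz in $\lambda$ by strong concavity. Moreover,
$$T_f(-q_H)(x)=-q_H(x)+F_H(-Hx).$$
We claim that, for every definite $H\in\mathcal K_0$ and every averaged Hessian $B_H$ of $F_H$,
$$H-HB_HH\in\mathcal K_0.\tag{10}$$
Since $F_H(\lambda)$ is continuous in $H$, we may assume that $H$ is a curvature of some $v\in\mathcal V$.

Take $x_0$ such that $\nabla F_H$ is differentiable at $-Hx_0$. Let $y(x)$ maximize
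$$\Phi_x(y)=f(y-x)-q_H(y),$$
and put $y_0=y(x_0)$. The map $y(x)$ is Lipschitz. By translating $v$ and adding an affine function, we obtain $\hat v\in\mathcal V$ with
$$\hat v(y)=-q_H(y)+o(|y-y_0|^2).$$

Let $\delta=|x-x_0|>0$. On the ball $|y-y(x)|\le\delta$, the function $f(y-x)+\hat v(y)$ equals $\Phi_x(y)+o(\delta^2)$, uniformly. Strong concavity gives
$$\Phi_x(y)\le\Phi_x(y(x))-\gamma|y-y(x)|^2$$
for some $\gamma>0$ that depends only on $H$. For small $\delta$, the concave function $f(y-x)+\hat v(y)$ is thus smaller on the boundary of the ball than at its center. Its global maximum therefore lies in the ball, and
$$T_f\hat v(x)=T_f(-q_H)(x)+o(|x-x_0|^2).$$
Hence $T_f\hat v\in\mathcal V$ has curvature $H-H\nabla^2F_H(-Hx_0)H$ at $x_0$. This holds for almost every $x_0$, and averaging proves (10).

*Part (b), iteration.* Fix $\psi$ and $\lambda$, and put
$$B=\nabla^2(f^\#*\psi)(\lambda),\qquad B_H=\nabla^2(F_H*\psi)(\lambda).$$
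If $z^*$ attains the maximum defining $f^\#$ at a point, then $f^\#-q_H(z^*)\le F_H\le f^\#$ at that point. So $F_H\to f^\#$ pointwise and $B_H\to B$ as $H\to0$.

Let $H$ be a definite multiple of a member of $\mathcal K_0$, let $\tau>0$, and set $\epsilon=\tau/m$. For large $m$ we have $\epsilon H\in\mathcal K_0$, because $\mathcal K_0$ is convex and contains $0$. Define
$$H_0=H,\qquad H_{k+1}=H_k-\epsilon H_kB_{\epsilon H_k}H_k.$$
Each $B_{\epsilon H_k}$ is positive semidefinite, so the $H_k$ decrease in the semidefinite order. For large $m$, the matrices $B_{\epsilon H_k}$ are therefore uniformly close to $B$, and all $H_k$ remain definite. By (10) and induction, $\epsilon H_k\in\mathcal K_0$. Also
$$H_{k+1}^{-1}=H_k^{-1}+\epsilon B_{\epsilon H_k}+O(\epsilon^2)=H_k^{-1}+\epsilon B+o(\epsilon),$$
uniformly in $k$. Thus $H_m^{-1}\to H^{-1}+\tau B$ as $m\to\infty$, and $(H^{-1}+\tau B)^{-1}\in\mathcal K$.

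Continuity extends this to every definite $H\in\mathcal K$. Repeating it for several matrices $B$ and passing to the limit covers all of $\mathcal B$. □

### Proof of Proposition 2

Reflecting coordinate $j$ reduces the case $q_{ij}\ge0$ to the case $q_{ij}\le0$. Write $\kappa=\kappa_{ij}$. Then $Q\in\mathcal K_\kappa$ with witness $Q_I$, so the pricing payoff lies in $\mathcal C_\kappa$. By Theorem 2, all $v_t$ and $w_t$ lie in $\mathcal C_\kappa$, and (a) follows.

For (b), drop the index $t$. The function $w(y)+\frac12\sum_k\mu_ky_k^2$ is concave. Hence the objective is strongly concave in $(z,d)$, and its maximizer is unique.

We may assume that $w$ and $c$ are smooth and that $\nabla^2c$ is definite. To justify this, first approximate $c$ from below by its Moreau envelopes. Then mollify $c$ and $w$, and add a small multiple of $|z|^2$ to $c$. The first approximation is monotone with compact upper level sets, and the second converges locally uniformly. In both, optimal values and maximizers converge. Separability of $c$ and the two properties of $w$ are retained, and the conclusions pass to the limit.

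At the optimum, let $G=-\nabla^2w$ and $C=\nabla^2c$. Then $-\nabla^2v=(Q:G):C$. Let $R$ be a witness for $G$. By (6), $R-\operatorname{diag}(\mu_i,\mu_j)$ is positive semidefinite, so the diagonal entries of $R^{-1}$ are at most $1/\mu_i$ and $1/\mu_j$. The off-diagonal entry of $R^{-1}$ is non-negative.

By the proof of Theorem 2, $N=Q_I:R$ is a witness for $Q:G$. Let $\Delta=\det Q_I\le q_{ii}q_{jj}$. From $N^{-1}=Q_I^{-1}+R^{-1}$ and (9),
$$\bar\rho:=\frac{-N_{ij}}{\sqrt{N_{ii}N_{jj}}}=\frac{(N^{-1})_{ij}}{\sqrt{(N^{-1})_{ii}(N^{-1})_{jj}}}\ \ge\ \frac{|q_{ij}|}{\sqrt{(q_{jj}+\Delta/\mu_i)(q_{ii}+\Delta/\mu_j)}}\ \ge\ \frac{\kappa}{2-\kappa}.$$

Let $J$ be the complement of $I$, and define a definite $2\times2$ matrix $E$ by
$$E[y_I]=\min_{y_J}\,\{(Q:G)[y]+C_J[y_J]\}.$$
By (6), $(1-\kappa)N[y_I]\le E[y_I]\le N[y_I]$. Rescale the two coordinates so that $N$ has unit diagonal. Then
$$4E_{ij}=E[(1,1)]-E[(1,-1)]\le2(1-\bar\rho)-2(1-\kappa)(1+\bar\rho)\le0.$$
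Because $C$ is diagonal, $(-\nabla^2v)_I=E:C_I$. This matrix again has a non-positive off-diagonal entry, so $\partial_i\partial_jv\ge0$.

Finally, the first-order conditions and the envelope theorem give
$$\partial_iv(x)=c_i'(z_i)=2p_i-(A^{-1}b)_i,$$
where $c_i$ is the $i$th summand of $c$. Since $c_i'$ is strictly increasing, both $z_i$ and $p_i$ are increasing in $x_j$. □
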